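# The complexity of separating subpacking inequalities for packing designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Moura's subpacking inequalities bound the number of blocks of a $t$-$(v,k,\lambda)$ packing design that lie in a given set. They are exponentially many, and efficient separation was known only for sets of bounded size. We treat the whole class, for fixed $k>t\ge2$ and $\lambda$. A point of the linear programming relaxation violates at most $v^{\frac14\log_q v+O(1)}$ of these inequalities, where $q=k-t+1$. The constant $\frac14$ is best possible for partial Steiner triple systems (PSTSs). Given the packing numbers, which are explicit for PSTSs, all violated inequalities can be listed in time $v^{O(\log v)}$.

If $\binom{k-i}{t-i}$ divides $\lambda$ for all $0\le i<t$, separation takes polynomial time. For all other parameters, polynomial time would imply FPT = W[1], and time $v^{O((\log v)^{1-\varepsilon})}$ would give a $2^{O(N^{1-\varepsilon/2})}$ algorithm for 3-SAT on $N$ variables. For PSTSs, these lower bounds hold for each of the two classes of subpacking facets, even at points that satisfy every valid inequality on at most $v^{1/5}$ elements.

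## 1. Introduction

This article concerns the cost of using a class of cutting planes for packing designs. We first describe the class. Integers $k>t\ge2$ and $\lambda\ge1$ are fixed throughout, implied constants may depend on them, and $q=k-t+1$.

A $t$-$(v,k,\lambda)$ *packing design* on a $v$-set $V$ is a set of $k$-subsets of $V$, called blocks, that covers no $t$-subset more than $\lambda$ times. The *packing number* $D(v)$ is the largest possible number of blocks. The case $(t,k,\lambda)=(2,3,1)$ gives the partial Steiner triple systems (PSTSs). Let $P$ be the convex hull of the incidence vectors of the packing designs on $V$, and let

$$P'=\Big\{x\in[0,1]^{\binom Vk}:\ \sum_{B\supseteq T}x_B\le\lambda\ \text{ for all }T\in\tbinom Vt\Big\}$$

be its linear programming relaxation. For $S\subseteq V$, write $x[S]=\sum_{B\subseteq S}x_B$. The *subpacking inequality* of $S$ is

$$x[S]\le D(|S|).\tag{1}$$

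The *separation problem* is to find an inequality (1) violated by a given rational $x\in P'$, or to report that there is none. Our running times omit a factor polynomial in the encoding length of $x$.

Moura [17] introduced these inequalities. She proved that for PSTSs and $|S|\ge4$ they induce facets exactly when $|S|\equiv4,5\pmod 6$, so about a third of the $2^v$ inequalities are facets. She separated those with bounded $|S|$ by enumeration, and gave a faster algorithm for PSTSs with $|S|\in\{4,5\}$. For the excluded parameters $(1,2,1)$, the inequalities (1) with $|S|$ odd are Edmonds' blossom inequalities, which can all be separated in polynomial time [18]. We therefore ask: *how hard is it to separate the whole class of subpacking inequalities?* To our knowledge, this has not been considered before. The answer turns out to be quasi-polynomial time.

The closest earlier work concerns integral points. A subsystem of order $s$ in a Steiner 2-design is the closure of $O(\log s)$ elements. This underlies Miller's isomorphism test [16] and the $v^{O(\log s)}$ algorithm of Colbourn, Colbourn and Stinson [2] for finding subdesigns. Bounds of the same type hold for the number of subsquares of a Latin square [1]. The closure argument does not apply to separation, since a violated set need not be closed and the support of $x$ may contain every block.

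We replace closure by a short random walk. Its analysis is modelled on the random subproducts of Erdős and Rényi [5]. We then count violated sets through the success probability of the algorithm, as Karger and Stein [10] count small cuts. The quasi-polynomial behaviour that we find has counterparts for dominating sets in tournaments [15] and for the stabilizer polytope of quantum information theory [13].

In Section 2, we collect estimates for packing numbers. In Section 3, we give the algorithm and bound the number of violated inequalities. In Section 4, we show that this bound is sharp for PSTSs and prove the conditional lower bounds for their facets. In Section 5, we extend the conditional lower bounds to all parameters for which large designs do not always exist. Open problems are listed in Section 6.

## 2. Deficiencies and packing numbers

Let $x\in P'$ and $S\subseteq V$, with $s=|S|$. For $T\in\binom St$, put

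$$\ell_S(T)=1-\frac1\lambda\sum_{T\subseteq B\subseteq S}x_B\ \ge\ \frac1\lambda\sum_{B\supseteq T,\ B\not\subseteq S}x_B\ \ge 0.\tag{2}$$

Define the *deficiency* $\delta(S)$ and the threshold $\tau(s)$ by

$$\delta(S)=\sum_{T\in\binom St}\ell_S(T)=\binom st-\binom kt\frac{x[S]}\lambda,\qquad \tau(s)=\binom st-\binom kt\frac{D(s)}\lambda .$$

Then (1) is violated if and only if $\delta(S)<\tau(s)$. Note that $\lambda\tau(s)$ is a nonnegative integer. For PSTSs, the known packing numbers [3] give the following values.

| $s \bmod 6$ | $1,3$ | $0,2$ | $4$ | $5$ |
|---|---|---|---|---|
| $\tau(s)$ | $0$ | $s/2$ | $s/2+1$ | $4$ |

For general parameters, we use the existence of designs.

**Theorem 1** (Keevash [11]; Glock, Kühn, Lo and Osthus [6, Theorem 1.1]). *There is $\gamma>0$ such that the following holds for large $s$. Let $\mathcal G$ be a family of $t$-subsets of an $s$-set, with every $(t-1)$-set in at least $(1-\gamma)s$ members. Suppose that, for every $i$-set $I$ with $0\le i<t$, the number $\binom{k-i}{t-i}$ divides $\lambda|\{T\in\mathcal G:T\supseteq I\}|$. Then some packing design covers each member of $\mathcal G$ exactly $\lambda$ times and covers no other $t$-set.*

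Call the parameters *fully divisible* if $\binom{k-i}{t-i}$ divides $\lambda$ for all $0\le i<t$.

**Lemma 1** (Size of the threshold).

1. *$\tau(s)=O(s^{t-1})$. In particular, $D(s)=\Omega(s^t)$ for $s\ge k$.*
2. *If the parameters are fully divisible, then $\tau(s)=0$ for all large $s$.*
3. *Otherwise, there is a constant $b$ such that for each large integer $L$ some $s^*\in[L,L^b]$ satisfies $\tau(s^*)\ge1/\lambda$ and $\tau(s)\le\tau(s^*)$ for all $s\in[s^*/L,s^*]$.*

**Proof.** Since $(t-i)!\binom{k-i}{t-i}$ divides $k!$, the residue of $\binom{s-i}{t-i}$ modulo $\binom{k-i}{t-i}$ depends only on $s \bmod k!$. It is $0$ for $s\equiv t-1$ and $1$ for $s\equiv t$.

Thus, for large $s$, Theorem 1 gives a design whose order lies in $[s,s+k!]$. Deleting the surplus elements removes $O(s^{t-1})$ blocks. This proves Part 1. Part 2 is immediate from Theorem 1.

For Part 3, let $i<t$ be the largest index with $\binom{k-i}{t-i}\nmid\lambda$. In any packing, the coverings of the $t$-sets through a given $i$-set add up to a multiple of $\binom{k-i}{t-i}$. So, if $s\equiv t\pmod{k!}$, every $i$-set lies in a $t$-set covered fewer than $\lambda$ times. Hence $\tau(s)\ge\binom si/(\lambda\binom ti)$ for these $s$.

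*Case 1: $i\ge1$.* Let $s^*$ maximize $\tau$ on $[1,L^t]$. Then $\tau(s^*)=\Omega(L^t)$, and Part 1 gives $s^*\ge L$.

*Case 2: $i=0$.* Delete fewer than $\binom kt$ of the $t$-subsets so that the number remaining is divisible by $\binom kt$. Theorem 1 then shows that $\tau(s)<\binom kt$ for large $s$. Put $b=\lambda\binom kt+2$ and start with $s\in[L^{b-1},L^b]$ such that $\tau(s)>0$. While possible, replace $s$ by an integer in $[s/L,s]$ with larger threshold. Each replacement raises $\lambda\tau$ by at least one, and $s\ge L$ throughout the first $\lambda\binom kt$ replacements. The process therefore stops at a suitable $s^*$. □

**Remark 1** (Packing numbers are needed). Every separation algorithm computes the packing numbers. Take $v=s\ge k$ and the point with all coordinates equal to $j/\binom sk$, for an integer $j\ge0$. If $j\le D(s)$, this point is an average of packings. If $j>D(s)$, it violates (1) for $S=V$. So polynomially many calls determine $D(s)$.

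## 3. A separation algorithm

By Lemma 1, it suffices to list the sets with $\delta(S)\le C|S|^{t-1}$, for a constant $C$. The main case is $t=2$, $\lambda=1$, in which blocks have $q+1$ elements. Write $\chi$ for incidence vectors. For $c,w\in V$ and $X\subseteq V$, define a $V\times V$ matrix and a number by

$$M_c=\frac1q\sum_{B\ni c}x_B\,\chi_{B\setminus\{c\}}\chi_{B\setminus\{c\}}^{\mathsf T},\qquad \sigma_X(w)=q\sum_{B\ni w,\ B\setminus\{w\}\subseteq X}x_B .$$

The matrix $M_c$ describes one step of a walk. From $a\neq c$, choose a block $B\supseteq\{a,c\}$ with probability $x_B$ and move to a random element of $B\setminus\{c\}$. With the remaining probability, or if $a=c$, the walk dies.

> **Algorithm 1.** Recovery of a set of small deficiency ($t=2$, $\lambda=1$).
>
> Input: $x\in P'$, an integer $s$, and $c_0,\dots,c_r\in V$, where $r=\lceil\log_q s\rceil+13$.
>
> 1. Compute $y=M_{c_r}\cdots M_{c_1}\chi_{\{c_0\}}$.
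> 2. Let $A=\{a\in V:y_a\ge 1/(2s)\}$.
> 3. Return $A'=\{w\in V:\sigma_A(w)\ge s/2\}$.

**Theorem 2** (Correctness of Algorithm 1). *Let $t=2$ and $\lambda=1$. For every $C>0$ there is $s_0$ with the following property. If $x\in P'$, $|S|=s\ge s_0$ and $\delta(S)\le Cs$, then at least half of the sequences $(c_0,\dots,c_r)\in S^{r+1}$ give $|A'\triangle S|\le16C$.*

The proof is in Section 3.1. We first derive the consequences, for arbitrary $k>t\ge2$ and $\lambda$.

**Theorem 3** (Listing sets of small deficiency). *Fix $C>0$. For $x\in P'$, at most $v^{\frac14\log_qv+O(1)}$ sets $S$ satisfy $\delta(S)\le C|S|^{t-1}$. They can be listed deterministically in time $v^{\log_qv+O(1)}$, and with probability $1-o(1)$ in time $v^{\frac14\log_qv+O(1)}$.*

**Proof.** Sets of bounded size are examined directly. Suppose first that $t=2$ and $\lambda=1$, and fix $s\ge s_0$. After each run of Algorithm 1, test all sets within distance $16C$ of $A'$. There are $v^{O(1)}$ of these. Running through all of $V^{r+1}$ gives the deterministic algorithm.

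Each desired $s$-set is found from at least $s^{r+1}/2$ of the $v^{r+1}$ sequences. So there are at most $(v/s)^{r+1}v^{O(1)}$ such sets. Writing $s=v^\alpha$, we have

$$(v/s)^{r+1}\le v^{\alpha(1-\alpha)\log_qv+15}\le v^{\frac14\log_qv+15}.$$

If we run $\lceil4v(v/s)^{r+1}\rceil$ independent uniform sequences, a given desired set is missed with probability at most $e^{-2v}$. A union bound over at most $2^v$ sets gives the randomized algorithm.

In general, for a $(t-2)$-set $Z$, give each $(q+1)$-subset $B$ of $V\setminus Z$ the weight $x_{B\cup Z}/\lambda$. This derived point lies in the relaxation for the parameters $(2,q+1,1)$. If $Z\subseteq S$, the deficiency of $S\setminus Z$ at the derived point is $\sum_{Z\subseteq T\subseteq S}\ell_S(T)$. The average of this over $Z\subseteq S$ is

$$\binom t2\delta(S)\Big/\binom s{t-2}=O(s).$$

It therefore suffices to apply the first case, with a larger constant, to each of the at most $v^{t-2}$ derived points. □

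**Corollary 1** (Separation of subpacking inequalities). *A point of $P'$ violates at most $v^{\frac14\log_qv+O(1)}$ subpacking inequalities. Given $D(s)$ for $s\le v$, they can be listed within the time bounds of Theorem 3, and a linear function can be optimized over $P'$ subject to all subpacking inequalities in time $v^{O(\log v)}$.*

**Proof.** Combine Lemma 1 with Theorem 3. The last assertion follows by the ellipsoid method [9]. □

**Remark 2** (Sparse PSTSs). For fixed $l$, there are $l$-sparse Steiner triple systems of all large admissible orders [12]. Deleting elements shows that the $l$-sparse packing number is $s^2/6-O(s)$. Hence Corollary 1 also holds for the stronger subpacking inequalities of $l$-sparse PSTSs used in [17, Section 6], given the sparse packing numbers.

### 3.1. Correctness of Algorithm 1

Here $t=2$, $\lambda=1$, $|S|=s$ and $\delta(S)\le Cs$.

**Lemma 2.** *Choose $c_0,\dots,c_r$ independently and uniformly from $S$. Put $u=\chi_S/s$ and $\mu=r(1+2C)/s$. Then*

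$$\mathbb E\|y-u\|_1\le\sqrt{sq^{-r}+2\mu}+\mu .$$

**Proof.** Define $\widetilde M_c$ as $M_c$, but using only the blocks contained in $S$. Both matrices are symmetric, nonnegative and positive semidefinite, with row sums at most 1. Thus their eigenvalues lie in $[0,1]$. Put $y_0=\chi_{\{c_0\}}$ and $y_i=\widetilde M_{c_i}y_{i-1}$. These vectors are supported on $S$, and we have $0\le y_r\le y$, $\|y_i\|_1\le1$ and $\|y\|_1\le1$.

Let $\overline M=\frac1s\sum_{c\in S}\widetilde M_c$. Its diagonal entries are at most $1/q$. A block through two given elements has $q-1$ further elements, so the other entries are at most $(q-1)/(qs)$. Conditioning on $y_{i-1}$ gives

$$\mathbb E\big(\|y_i\|_2^2\mid y_{i-1}\big)\le y_{i-1}^{\mathsf T}\overline My_{i-1}\le\frac1q\|y_{i-1}\|_2^2+\frac{q-1}{qs}.$$

By induction, $\mathbb E\|y_r\|_2^2\le 1/s+q^{-r}$.

Next we bound the mass that is lost. We have $\mathbb Ey_i=\overline M^{\,i}u\le u$ coordinatewise. For $a\in S$, row $a$ of $\overline M$ has sum

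$$1-\frac1s\Big(1+\sum_{c\in S\setminus\{a\}}\ell_S(\{a,c\})\Big).$$

So the expected loss in one step is at most $(s+2\delta(S))/s^2$, and $\mathbb E\|y_r\|_1\ge1-\mu$. It follows that $\mathbb E\|y-y_r\|_1\le\mu$ and

$$\mathbb E\|y_r-u\|_2^2=\mathbb E\|y_r\|_2^2-\frac2s\,\mathbb E\|y_r\|_1+\frac1s\le q^{-r}+\frac{2\mu}s .$$

Since $y_r-u$ is supported on $S$, the Cauchy–Schwarz inequality completes the proof. □

**Lemma 3.** *If $s\ge8$ and $|A\triangle S|\le s/(8q)$, then $|A'\triangle S|\le16C$.*

**Proof.** A block counted in just one of $\sigma_A(w)$ and $\sigma_S(w)$ contains $w$ and another element that lies in $A\triangle S$. Thus $|\sigma_A(w)-\sigma_S(w)|\le q|A\triangle S|\le s/8$. Also,

$$\sum_{w\in S}\big(s-1-\sigma_S(w)\big)=2\delta(S),\qquad \sum_{w\notin S}\sigma_S(w)=q\sum_{|B\cap S|=q}x_B\le\frac{q\,\delta(S)}{\binom q2}\le2\delta(S),$$

where the first inequality comes from (2). All terms in the two sums over $w$ are nonnegative. Each $w\in S\setminus A'$ contributes at least $3s/8-1\ge s/4$ to the first, and each $w\in A'\setminus S$ contributes at least $3s/8$ to the second. Hence $|A'\triangle S|\le16\delta(S)/s$. □

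**Proof of Theorem 2.** We have $\sqrt{sq^{-r}}\le q^{-13/2}<1/(32q)$, and $\mu\to0$ as $s\to\infty$. For large $s$, Lemma 2 and Markov's inequality give $\|y-u\|_1\le1/(16q)$ with probability at least $1/2$. Each element of $A\triangle S$ contributes at least $1/(2s)$ to this norm. So Lemma 3 applies. □

## 4. Lower bounds for triple systems

Our reductions start from the following problem, denoted by CSP($m$), where $m\ge4$. There are $m$ variables, each ranging over $\{0,1\}^m$, and a list of permitted values for each triple of variables. The question is whether some assignment is permitted on every triple. We say that *CSP reduces to* a separation problem if CSP($m$) can be solved in time $2^{O(m)}$ using calls to that problem, all of size $2^{O(m)}$.

**Lemma 4.** *Suppose that CSP reduces to a separation problem, and let $0<\varepsilon<1$.*

1. *If the problem is solvable in polynomial time, then FPT = W[1].*
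2. *If it is solvable in time $v^{O((\log v)^{1-\varepsilon})}$, then 3-SAT on $N$ variables is solvable in time $2^{O(N^{1-\varepsilon/2})}$.*

**Proof.** Deciding whether an $N$-vertex graph has a $d$-clique is W[1]-complete [4]. It is an instance of CSP($m$) with $m=\max\{4,d,\lceil\log_2N\rceil\}$, and then $2^{O(m)}\le2^{O(d)}N^{O(1)}$. For Part 2, split the Boolean variables into $m=\lceil\sqrt N\rceil$ groups of at most $m$, as in [15]. Each clause involves at most three groups. The resulting instance is solved in time $2^{O(m^{2-\varepsilon})}$. □

The next lemma represents solutions by subspaces. Linear encodings of this kind are familiar from reductions for the clique problem; see, for example, Lin [14].

**Lemma 5** (Encoding by subspaces). *Fix a prime $p$. From an instance of CSP($m$), one can compute in time $2^{O(m)}$ a set $G\subseteq\mathbb F_p^{4m}$, with $0\in G$ and $|G|\ge p^{3m}$, that contains an $m$-dimensional subspace if and only if the instance has a solution.*

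**Proof.** Regard $\{0,1\}^m$ as a subset of the field $\mathbb K$ of order $p^m$. Choose distinct $\omega_1,\dots,\omega_m\in\mathbb K$ and put $\phi_i(y)=(y,\omega_iy,\omega_i^2y)$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb F_p^m$. Obtain $G$ from $\mathbb F_p^m\times\mathbb K^3$ by removing:

- $(0,z)$, unless $z=0$;
- $(e_i,z)$, unless $z\in\phi_i(\mathbb K)$;
- $(e_i+e_j+e_l,z)$ for $i<j<l$, unless $z=\phi_i(y)+\phi_j(y')+\phi_l(y'')$ for some $(y,y',y'')$ permitted on these variables.

All vectors $(e_1+e_2,z)$ remain, so $|G|\ge p^{3m}$. A solution $(y_i)$ gives the subspace spanned by the vectors $(e_i,\phi_i(y_i))$. Conversely, an $m$-dimensional subspace contained in $G$ is, by the first rule, the graph of a linear map $\Lambda$. By the second rule, $\Lambda e_i=\phi_i(y_i)$ for some $y_i$. A Vandermonde matrix is invertible, so $\phi_i(y_i)+\phi_j(y_j)+\phi_l(y_l)$ determines $(y_i,y_j,y_l)$. The third rule now shows that $(y_i)$ is a solution. □

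For the rest of this section, $(t,k,\lambda)=(2,3,1)$. The blocks through an element $w$ give a matching, so the blossom inequalities

$$\sum_{w\in B\subseteq X\cup\{w\}}x_B\le\frac{|X|-1}2\qquad(w\notin X,\ |X|\text{ odd})$$

are valid. Let $P''$ be the set of points of $P'$ that satisfy them. Since they can be separated in polynomial time [18], we prove our lower bounds within $P''$.

Fix $h\in\{4,5\}$ and an $h$-set $H$. For each nonzero $a\in\mathbb F_2^n$, let $F_a=\{a\}\times\mathbb Z_6$. For a subspace $W$, put

$$S_W=H\cup\bigcup_{a\in W\setminus\{0\}}F_a .$$

Thus $|S_W|\equiv h\pmod6$. On $U=S_{\mathbb F_2^n}$, define a packing $\mathcal B$ as follows.

- For nonzero $a,b,c$ with $a+b+c=0$, take the triples $\{(a,i),(b,j),(c,l)\}$ with $i+j+l=0$.
- For each $a\ne0$, take a one-factorization of the complete graph on $F_a$, and assign $h$ of its five factors bijectively to $H$. Join each edge of these factors to its assigned element.

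Fix $B_0=\{w_1,w_2,w_3\}\subseteq H$. The edges of a triangle lie in distinct factors. So we may make the assignment in such a way that each $F_a$ contains $f_1,f_2,f_3$ with

$$\{w_1,f_2,f_3\},\ \{f_1,w_2,f_3\},\ \{f_1,f_2,w_3\}\in\mathcal B.\tag{3}$$

Let $x^0\in P$ be the average of the incidence vectors of $\mathcal B\cup\mathcal H$, over all maximum packings $\mathcal H$ on $H$. Each triple of $H$ has weight $1/h$ in $x^0$. Let $\mathbf e$ be the unit vector of the coordinate $B_0$.

**Lemma 6** (Tight inequalities at $x^0$).

1. *Let $B_0\subseteq S\subseteq U$. If $S=S_W$ for a subspace $W$, then $x^0[S]=D(|S|)$. Otherwise, $x^0[S]\le D(|S|)-1/5$.*
2. *$x^0+c\,\mathbf e\in P''$ for $0\le c\le1/5$.*

**Proof** (Part 1). The slack $D(|S|)-x^0[S]$ is a nonnegative multiple of $1/h$, so we only need to determine when it vanishes. If $H\not\subseteq S$, then $\binom{|S\cap H|}3/h$ is not an integer, and the slack is positive.

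Suppose $H\subseteq S$, put $s=|S|$, and fix $\mathcal H$. Let $\mathcal L$ be the graph of pairs in $S$ that no block of $\mathcal B\cup\mathcal H$ inside $S$ covers. The slack vanishes exactly when $\mathcal L$ has $\tau(s)$ edges. All degrees in $\mathcal L$ have the parity of $s-1$. Assume that the slack vanishes.

*Case 1: $h=5$.* Here $\mathcal L$ contains a 4-cycle in $H$. If $s$ were even, $\mathcal L$ would have at least $s/2+4>\tau(s)$ edges. So $s$ is odd, $\tau(s)\le4$, and $\mathcal L$ has no other edges.

*Case 2: $h=4$.* Here $\mathcal L$ contains a star $K_{1,3}$ on $H$. If $s$ were odd, $\mathcal L$ would have at least $6>\tau(s)$ edges. So $s$ is even. Since $\tau(s)\le s/2+1$, the centre of the star has degree 3 and all other degrees are 1.

In both cases, no edge of $\mathcal L$ joins $H$ to $S\setminus H$. Hence $S\cap F_a$ is closed under at least four one-factors of $F_a$. Their union is connected, so $S\cap F_a$ is empty or equal to $F_a$. When $h=4$, the fifth factor already accounts for the degree of each element of $S\setminus H$. Thus, in both cases, no edge of $\mathcal L$ joins two different sets $F_a,F_b$. So $F_a\cup F_b\subseteq S$ implies $F_{a+b}\subseteq S$, and $S=S_W$ for a subspace $W$.

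Conversely, for $S=S_W$ the graph $\mathcal L$ consists of the 4-cycle, or of the star and a perfect matching of $S\setminus H$. It then has $\tau(s)$ edges.

(Part 2). The blocks of $\mathcal B$ through $w$ give an integral matching, which avoids $H$ if $w\in H$. For $w\in H$, there is in addition a weighted graph on the at most four elements of $H\setminus\{w\}$. Its degrees are at most $(h-2)/h+c<1$, and its triangles have weight at most $3/h+c<1$. So all pair and blossom inequalities hold. □

**Theorem 4** (Sharpness of the count). *For PSTSs, the largest number of subpacking facets violated by one point of $P'$ is $v^{\frac14\log_2v\pm O(1)}$. The same is true for $P''$.*

**Proof.** The upper bound is Corollary 1. Choose the largest $n$ with $|U|\le v$, so that $n=\log_2v-O(1)$. The point $x^0+\mathbf e/5$, extended by zeros, lies in $P''$ and violates the inequality of every $S_W$. These induce facets by [17, Theorem 2], and $\mathbb F_2^n$ has at least $2^{\lfloor n^2/4\rfloor}$ subspaces. □

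**Theorem 5** (Hardness of subpacking facets for PSTSs). *Let $h\in\{4,5\}$. From an instance of CSP($m$), one can compute in time $2^{O(m)}$ a set $V$ and a point $x\in P''$ such that:*

1. *$x$ violates a subpacking inequality if and only if the instance has a solution;*
2. *every violated subpacking inequality has $|S|\equiv h\pmod6$;*
3. *$x$ satisfies every valid inequality for $P$ whose triples together contain at most $v^{1/5}$ elements.*

*In particular, the conclusions of Lemma 4 hold for each of the two classes of facets.*

**Proof.** The triples (3), together with $B_0$, form a Pasch configuration. The triples

$$\{f_1,f_2,f_3\},\ \{f_1,w_2,w_3\},\ \{w_1,f_2,w_3\},\ \{w_1,w_2,f_3\}$$

cover the same pairs. Let $\Delta_a$ be the incidence vector of the second configuration minus that of the first. Making this exchange whenever $B_0\in\mathcal H$ shows that $x^0+\Delta_a/h\in P$. By convexity,

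$$x^0+\alpha\sum_{a\in A}\Delta_a\in P\qquad\text{if }\alpha\ge0\text{ and }\alpha|A|\le1/5.\tag{4}$$

Take $G$ from Lemma 5, with $p=2$ and $n=4m$. Put $G^*=G\setminus\{0\}$, $N=|G^*|$, $\kappa=2^m-2\le N$ and $\epsilon=1/(20N)$. Let $x$ be the restriction to $V=H\cup\bigcup_{a\in G^*}F_a$ of

$$x^0+\epsilon\sum_{a\in G^*}\Delta_a+\epsilon(N-\kappa)\mathbf e\ =\ x^0+\epsilon\sum_{a\in G^*}(\Delta_a+\mathbf e)-\epsilon\kappa\,\mathbf e .$$

This is the midpoint of $x^0+2\epsilon\sum\Delta_a$ and $x^0+2\epsilon(N-\kappa)\mathbf e$. So $x\in P''$, by (4) and Lemma 6.

Let $S\subseteq V$. If $B_0\not\subseteq S$, then (4) shows that the inequality of $S$ holds. Suppose $B_0\subseteq S$. The vector $\Delta_a+\mathbf e$ has four entries $1$ and three entries $-1$, all at triples of $H\cup F_a$ that meet $F_a$. Thus $x[S]\le x^0[S]+4\epsilon N=x^0[S]+1/5$. By Lemma 6, only sets $S_W$ with $W\subseteq G$ can be violated. For these,

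$$x[S_W]=D(|S_W|)+\epsilon(|W|-1-\kappa),$$

so the inequality is violated exactly when $\dim W\ge m$. This proves Parts 1 and 2.

Finally, $v<6\cdot16^m$ gives $v^{1/5}\le\kappa$. Let $X\subseteq V$ with $|X|\le\kappa$, and put $A=\{a\in G^*:F_a\cap X\ne\emptyset\}$. On the triples of $X$, we have $0\le x\le x^0+\epsilon\sum_{a\in A}\Delta_a$. The right side lies in $P$ by (4), and subsets of packings are packings. So the restriction of $x$ to the triples of $X$, extended by zeros, lies in $P$. This proves Part 3. □

## 5. Lower bounds for $t$-$(v,k,\lambda)$ packings

For general parameters, we do not have an explicit description of maximum packings to work with. We construct a fractional point directly, using only Lemma 1.

Assume that the parameters are not fully divisible. Put $K=k+t$ and fix a prime $p\ge K$. Let $m$ be large, $n=4m$ and $L=p^{5tn}$, and take $s^*$ from Lemma 1. Asymptotic notation refers to $m\to\infty$. Define

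$$g=\lfloor s^*/p^m\rfloor\ge p^{4tn},\qquad h=s^*-(p^m-1)g .$$

Then $g\le h<g+p^m$, so $h=(1+o(1))g$. Take disjoint sets $F_a$, for $a\in\mathbb F_p^n$, with $|F_0|=h$ and $|F_a|=g$ otherwise. Let $U$ be their union, so that $|U|\le2gp^n=2^{O(m)}$. For a subspace $W$, put $S_W=\bigcup_{a\in W}F_a$. If $\dim W=m$, then $|S_W|=s^*$.

The next lemma combines a linear orthogonal array with local correction on $k+t$ elements, a device from the theory of integral designs [8]. We use Gottlieb's theorem [7] that the inclusion matrix of $t$-subsets against $k$-subsets of a $(k+t)$-set is invertible over $\mathbb Q$.

**Lemma 7** (Fractional designs with many subdesigns). *Let $\rho:\binom Ut\to\mathbb Q$ have values $1+o(1)$, uniformly. One can compute in polynomial time weights $x'_B\ge0$, for $B\in\binom Uk$, such that:*

1. *$\sum_{B\supseteq T}x'_B=\rho(T)$ for all $T$, and $x'_B=O(g^{t-k})$ for all $B$.*
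2. *If $W$ is a subspace, $x'_B>0$ and $|B\cap S_W|\ge t$, then $B\subseteq S_W$.*
3. *Let $S\subseteq U$ and $b=a_1+\dots+a_t$, where $|S\cap F_{a_i}|\ge\beta\ge2t$ for each $i$. The blocks $B\not\subseteq S$ with at least $t$ elements in $S\cap\bigcup_iF_{a_i}$ have total weight $\Omega(\beta^t|F_b\setminus S|/g)$.*

**Proof.** Choose $K$ distinct vectors $c_1,\dots,c_K$ of the form $(1,\xi,\dots,\xi^{t-1})$ over $\mathbb F_p$. Any $t$ of them are independent. After rescaling $c_1,\dots,c_t$, we may assume that $c_{t+1}=c_1+\dots+c_t$. A *codeword* is a tuple $(\Lambda c_1,\dots,\Lambda c_K)$, where $\Lambda:\mathbb F_p^t\to\mathbb F_p^n$ is linear. Arbitrary values in any $t$ positions extend to a unique codeword, all of whose entries lie in their span.

Let $\mathcal U$ be the set of tuples $u=(u_1,\dots,u_K)$ of distinct elements such that $u_i\in F_{a_i}$ for some codeword $(a_i)$. For a set $I$ of positions, write $u_I=\{u_i:i\in I\}$. When $|I|=t$, let $\nu(u,I)$ be the number of tuples in $\mathcal U$ that agree with $u$ in each position of $I$. Then $\nu(u,I)=(1+o(1))g^k$. For each $u$, solve

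$$\sum_{J\supseteq I,\ |J|=k}w_J(u)=\frac{\rho(u_I)}{\nu(u,I)}\qquad\text{for all }I\text{ with }|I|=t.$$

The matrix of this system is fixed and invertible, and its row sums are $\binom kt$. Hence $w_J(u)=(1+o(1))g^{-k}/\binom kt>0$. Put

$$x'_B=\frac{k!}{K!}\sum_{(u,J):\,u_J=B}w_J(u).$$

A $t$-set $T$ can be placed in the positions in $K!/k!$ ways, and the tuples extending each placement contribute $\rho(T)$ in total. The sum defining $x'_B$ has $O(g^t)$ terms. This proves Part 1. Part 2 follows from the span property of codewords.

For Part 3, choose distinct $u_i\in S\cap F_{a_i}$ for $i\le t$, choose $u_{t+1}\in F_b\setminus S$, and complete the tuple. There are at least $(\beta/2)^t|F_b\setminus S|(g-K)^{k-1}$ ways to do so. Each contributes $\Omega(g^{-k})$ to the block $\{u_1,\dots,u_k\}$. □

**Theorem 6** (Hardness for general parameters). *If $k>t\ge2$ and the parameters are not fully divisible, then CSP reduces to the separation of subpacking inequalities.*

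**Proof.** Instances with bounded $m$ are solved directly. Otherwise, compute $s^*$ and $\tau(s^*)$ with $2^{O(m)}$ calls, as in Remark 1, and take $G$ from Lemma 5. Put

$$\eta=p^{-n}/\lambda,\qquad\theta=\tau(s^*)+\eta p^{m-1}.$$

By Lemma 1, $\eta p^n\le\theta=O((gp^n)^{t-1})=o(g^t)$.

For each $a\ne0$, spread a total weight $\eta$ evenly over the blocks with $t$ elements in $F_0$ and $k-t$ elements in $F_a$. Call the resulting vector $z$. Apply Lemma 7 with

$$\rho(T)=\begin{cases}1-\theta/\binom ht&\text{if }T\subseteq F_0,\\[2pt]1-\sum_{B\supseteq T}z_B&\text{otherwise.}\end{cases}$$

In the second case, $\rho(T)\ge1-\eta$, so all values are $1+o(1)$. Let $x$ be the restriction of $\lambda(x'+z)$ to $V=\bigcup_{a\in G}F_a$. Its entries are $O(g^{t-k})$. Each $t$-subset of $F_0$ receives weight at most $\eta p^n/\binom ht\le\theta/\binom ht$ from $z$. Hence $x\in P'$. We show that $x$ violates a subpacking inequality if and only if $G$ contains an $m$-dimensional subspace.

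Let $W\subseteq G$ be such a subspace. By Part 2 of Lemma 7 and the definition of $z$, we have $\ell_{S_W}(T)=0$ unless $T\subseteq F_0$. Therefore

$$\delta(S_W)=\theta-\eta(p^m-1)<\tau(s^*),$$

and the inequality of $S_W$ is violated.

Now suppose that $G$ contains no such subspace, but that some $S\subseteq V$ of size $s$ has $\delta(S)<\tau(s)$. Necessarily $s\ge k$. We reach a contradiction in three steps.

*Step 1: $S$ is large.* We have $\Omega(s^t)=D(s)<x[S]=O(s^kg^{t-k})$. Thus $s=\Omega(g)$.

*Step 2: $S$ determines a subspace.* Put $\beta=gp^{-2n}$ and $W=\{a:|S\cap F_a|\ge\beta\}\subseteq G$. The sets $F_a$ with $a\notin W$ contain at most $gp^{-n}$ elements of $S$ in total. So $W\neq\emptyset$, by Step 1. Let $a_1,\dots,a_t\in W$, not necessarily distinct, and let $b$ be their sum. By (2), Part 3 of Lemma 7 and Lemma 1,

$$|F_b\setminus S|=O\big(g\beta^{-t}\delta(S)\big)=O\big(g\beta^{-t}(gp^n)^{t-1}\big)=O(p^{3tn})=o(g).\tag{5}$$

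Hence $b\in W$. In particular, $a+(t-1)a'\in W$ whenever $a,a'\in W$. Since $t-1$ is invertible modulo $p$, iteration gives $a+\mathbb F_pa'\subseteq W$. So $W$ is a subspace, and by assumption $\dim W\le m-1$. Consequently,

$$|S\setminus F_0|\le(p^{m-1}-1)g+gp^{-n}\le p^{m-1}g.\tag{6}$$

Also, $j=|F_0\setminus S|$ is $o(g)$, by (5) with all $a_i=0$. Thus $s^*/L\le g/2\le s\le s^*$, and the choice of $s^*$ gives $\tau(s)\le\tau(s^*)$.

*Step 3: the deficiency within $F_0$ is too large.* For a $t$-set $T\subseteq S\cap F_0$,

$$\ell_S(T)=\frac{\theta}{\binom ht}+\sum_{B\supseteq T,\ B\not\subseteq S}x'_B-\sum_{T\subseteq B\subseteq S}z_B .$$

Add over all such $T$. The first terms total at least $\theta(1-tj/h)$. The second terms total at least $cjg^{t-1}$ for a constant $c>0$, by Part 3 of Lemma 7 with all $a_i=0$ and with $g/2$ in place of $\beta$. The subtracted terms total $z[S]\le\eta|S\setminus F_0|/g\le\eta p^{m-1}$, by (6). Since $\theta t/h=o(g^{t-1})$, we obtain

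$$\delta(S)\ge\theta-\eta p^{m-1}+j\big(cg^{t-1}-\theta t/h\big)\ge\tau(s^*)\ge\tau(s),$$

which is a contradiction. □

**Corollary 2** (Complexity of separation). *Fix $k>t\ge2$ and $\lambda\ge1$. If the parameters are fully divisible, the subpacking inequalities can be separated over $P'$ in polynomial time. Otherwise:*

1. *they can be separated in time $v^{O(\log v)}$, given $D(s)$ for $s\le v$;*
2. *they cannot be separated in polynomial time, unless FPT = W[1];*
3. *for $0<\varepsilon<1$, they cannot be separated in time $v^{O((\log v)^{1-\varepsilon})}$, unless 3-SAT on $N$ variables is solvable in time $2^{O(N^{1-\varepsilon/2})}$.*

**Proof.** In the fully divisible case, Lemma 1 shows that only sets of bounded size can be violated. The rest follows from Corollary 1, Theorem 6 and Lemma 4. □

## 6. Conclusion and open problems

Although there are exponentially many subpacking inequalities, only quasi-polynomially many can be violated at one point of the relaxation, and they can all be found in quasi-polynomial time once the packing numbers are given. For PSTSs, deciding whether such a point violates a subpacking facet is a problem in NP. It is not in P unless FPT = W[1], and it is not NP-complete unless all of NP can be solved in quasi-polynomial time. The following questions remain.

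1. The violations in Theorem 5 tend to zero as $v$ grows. If a point of $P''$ violates some subpacking inequality by a fixed positive amount, can a violated one be found in polynomial time?
2. Our lower bounds concern the subpacking inequalities themselves. Is there a larger class of valid inequalities for PSTSs that implies all of them and can be separated in polynomial time?
3. For which other parameters is the exponent $\frac14\log_qv$ in Corollary 1 best possible?

## References

[1] J.M. Browning, P.J. Cameron, I.M. Wanless, Bounds on the number of small Latin subsquares, J. Combin. Theory Ser. A 124 (2014) 41–56.

[2] C.J. Colbourn, M.J. Colbourn, D.R. Stinson, The computational complexity of finding subdesigns in combinatorial designs, Ann. Discrete Math. 26 (1985) 59–66.

[3] C.J. Colbourn, A. Rosa, Triple Systems, Oxford University Press, Oxford, 1999.

[4] R.G. Downey, M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], Theoret. Comput. Sci. 141 (1995) 109–131.

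[5] P. Erdős, A. Rényi, Probabilistic methods in group theory, J. Analyse Math. 14 (1965) 127–138.

[6] S. Glock, D. Kühn, A. Lo, D. Osthus, The existence of designs via iterative absorption, arXiv:1611.06827 (numbering as in the version of June 2017); expanded version in Mem. Amer. Math. Soc. 284 (2023).

[7] D.H. Gottlieb, A certain class of incidence matrices, Proc. Amer. Math. Soc. 17 (1966) 1233–1237.

[8] J.E. Graver, W.B. Jurkat, The module structure of integral designs, J. Combin. Theory Ser. A 15 (1973) 75–90.

[9] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[10] D.R. Karger, C. Stein, A new approach to the minimum cut problem, J. ACM 43 (1996) 601–640.

[11] P. Keevash, The existence of designs, arXiv:1401.3665.

[12] M. Kwan, A. Sah, M. Sawhney, M. Simkin, High-girth Steiner triple systems, Ann. of Math. 200 (2024) 1059–1156.

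[13] L. Leone, J. Eisert, S.F.E. Oliviero, The unbearable hardness of deciding about magic, arXiv:2602.22330.

[14] B. Lin, Constant approximating $k$-clique is W[1]-hard, in: Proc. 53rd ACM Symp. on Theory of Computing, 2021, pp. 1749–1756.

[15] N. Megiddo, U. Vishkin, On finding a minimum dominating set in a tournament, Theoret. Comput. Sci. 61 (1988) 307–316.

[16] G.L. Miller, On the $n^{\log n}$ isomorphism technique, in: Proc. 10th ACM Symp. on Theory of Computing, 1978, pp. 51–58.

[17] L. Moura, Rank inequalities and separation algorithms for packing designs and sparse triple systems, Theoret. Comput. Sci. 297 (2003) 367–384.

[18] M.W. Padberg, M.R. Rao, Odd minimum cut-sets and $b$-matchings, Math. Oper. Res. 7 (1982) 67–80.
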